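# Optimal Estimation of Shape Distances Based on Centered Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many examples are needed to measure the Procrustes shape distance between two representations. For bounded $d$-dimensional representations and an arbitrary input distribution, we prove that the minimax error in estimating the squared distance from $m$ examples is of order $\min\{1,\sqrt{d/(m\log(ed))}\}$, for all $m$ and $d$. In high dimension, any fixed accuracy can therefore be reached with fewer examples than dimensions, and the usual plug-in estimator is suboptimal. The same rate holds for the normalized Bures similarity when the total variances are bounded below. Our algorithm uses only the two kernel matrices and runs in polynomial time. It estimates a generating function of higher-order centered alignments, which we show to concentrate at a dimension-free rate, and then reduces the bias by extrapolation in the complex plane. We also give guarantees for kernels with infinite-dimensional features and for the best alignment of every rank.

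## 1. Introduction

A common question in the study of learned representations is whether two of them encode their inputs in the same way. The two may be layers of different networks, or a network and a recorded population of neurons. They are compared on a finite sample of inputs, whose size is often no larger than their dimension. The objective of this work is to find how large that sample must be.

Two similarity measures are in wide use. The first is the *centered alignment* of Cortes, Mohri and Rostamizadeh (2012), a normalized form of the dependence criterion of Gretton et al. (2005). It was introduced for learning kernels and later applied to networks by Kornblith et al. (2019). The second is the *Procrustes shape distance*, the root mean squared distance between the centered representations after the best orthogonal transformation (Williams et al., 2021; Ding et al., 2021). It coincides with the Bures distance between the centered kernels (Harvey et al., 2023).

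The statistics of the first measure are simple. Changing one example changes the Frobenius product of two centered kernel matrices, divided by $m^2$, by $O(1/m)$. Cortes et al. (2012) deduce an $O(1/\sqrt m)$ error bound that does not involve the dimension. Xiong et al. (2026) give dimension-free bounds for a related distance.

Much less is known about the second. Pospisil et al. (2024) bounded the error of the plug-in estimator of the squared distance and showed that it can be of order $\sqrt{d/m}$. They also proposed a method-of-moments estimator with a tunable trade-off between bias and variance. Their lower bound concerns the plug-in estimator only. To our knowledge, it has remained open whether any estimator has a better worst-case rate, and what the best rate is.

Improvements on plug-in estimators are known in two neighboring problems. For the $L_1$ distance between distributions on $d$ symbols, a factor $\log d$ can be saved in the sample size (Valiant and Valiant, 2011; Jiao et al., 2018). Those estimators treat each symbol separately, which in our problem would require the data matrices to be diagonal in a common basis. Kong and Valiant (2017) estimate a covariance spectrum from $o(d)$ examples, but assume that the data are linear images of vectors with independent coordinates. Neither assumption is natural for learned representations.

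This paper settles the question with no assumption other than boundedness. We show that the minimax error is
$$\Theta\Bigg(\min\bigg\{1,\sqrt{\frac{d}{m\log(ed)}}\bigg\}\Bigg).$$
Thus, for all $\epsilon$ below an absolute constant, $\Theta\big(d/(\epsilon^2\log(ed))\big)$ examples are necessary and sufficient for expected error $\epsilon$. The upper bound is the main contribution. The lower bound adapts moment-matching arguments from the discrete problem.

In Section 2, we write the shape distance as an integral of a generating function whose first coefficient is the unnormalized centered alignment. Section 3 describes an estimator of this function by an ordered product of matrices. For suitable complex parameters, every factor is a contraction. A one-point perturbation argument then applies to alignments of all orders at once (Section 4.1). We derive the error bound in Section 4.2, the matching lower bound in Section 4.3, and two extensions in Section 4.4.

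## 2. Alignment and shape definitions

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The notation $a\lesssim b$ means that $a\le cb$ for an absolute constant $c$.

### 2.1 Centered alignments

Let $\Phi,\Phi'\colon\mathcal X\to\mathbb R^d$ be feature maps with kernels $K$ and $K'$. We assume that $\|\Phi(x)\|\le1$ and $\|\Phi'(x)\|\le1$ for all $x$. A bound $R$ in place of $1$ multiplies the unnormalized errors by $R^2$. The sample $x_1,\dots,x_m$ is drawn i.i.d. from an unknown distribution $D$.

Let $\Phi_c=\Phi-\mathrm E[\Phi]$ and $\Phi'_c=\Phi'-\mathrm E[\Phi']$, with kernels $K_c$ and $K'_c$, and define
$$\Sigma=\mathrm E[\Phi_c\Phi_c^\top],\qquad \Sigma'=\mathrm E[\Phi'_c\Phi_c'^\top],\qquad C=\mathrm E[\Phi_c\Phi_c'^\top].$$
Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $C$. The unnormalized centered alignment is $\mathrm E[K_cK'_c]=\|C\|_F^2$. It is the case $l=1$ of the *alignment of order $l$*,
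$$\rho_l=\mathrm E\big[K_c(x_1,x_2)K'_c(x_2,x_3)\cdots K_c(x_{2l-1},x_{2l})K'_c(x_{2l},x_1)\big]=\sum_{j=1}^d\sigma_j^{2l}.$$

### 2.2 Shape distance

**Definition 1 (Shape distance and similarity).** Let $T=\|C\|_*$. The *squared Procrustes distance* and the *normalized Bures similarity* are
$$\Delta^2=\min_{U^\top U=I}\mathrm E\|\Phi_c-U\Phi'_c\|^2=\operatorname{Tr}\Sigma+\operatorname{Tr}\Sigma'-2T,\qquad \rho_B=\frac{T}{\sqrt{\operatorname{Tr}\Sigma\,\operatorname{Tr}\Sigma'}}.$$

By the Cauchy–Schwarz inequality, $0\le T\le\sqrt{\operatorname{Tr}\Sigma\operatorname{Tr}\Sigma'}\le1$. The traces are easy to estimate, so the problem is to estimate $T$.

### 2.3 Alignment generating function

We center the features by taking differences. Assume $m\ge4$ and let $M=\lfloor m/2\rfloor$ and $n=M/2$, so that $n\ge\max\{1,m/5\}$. Define
$$\xi_j=\frac{\Phi(x_{2j-1})-\Phi(x_{2j})}2,\qquad \eta_j=\frac{\Phi'(x_{2j-1})-\Phi'(x_{2j})}2,$$
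$$u_j=\frac1{\sqrt2}\begin{pmatrix}\xi_j\\ \eta_j\end{pmatrix},\qquad w_j=\frac1{\sqrt2}\begin{pmatrix}\xi_j\\ -\eta_j\end{pmatrix}.$$
These four vectors have norm at most one, and
$$u_ju_j^\top+w_jw_j^\top=\begin{pmatrix}\xi_j\xi_j^\top&0\\0&\eta_j\eta_j^\top\end{pmatrix}\preceq I,\qquad Z_j:=u_ju_j^\top-w_jw_j^\top=\begin{pmatrix}0&\xi_j\eta_j^\top\\ \eta_j\xi_j^\top&0\end{pmatrix}.\tag{1}$$

Let $P=\mathrm E[u_1u_1^\top]$, $Q=\mathrm E[w_1w_1^\top]$ and $S=P-Q$. Then $P+Q=\frac12\operatorname{diag}(\Sigma,\Sigma')$ and $\operatorname{Tr}P=\operatorname{Tr}Q\le\frac12$. Since $\mathrm E[\xi_1\eta_1^\top]=C/2$, the eigenvalues of $S$ are $\pm\sigma_j/2$. Hence $\|S\|_*=T$.

**Definition 2 (Alignment generating function).** For $\tau>0$ and complex $z$ with $\operatorname{Re}z>0$ or $z=0$, let
$$A(z,\tau)=\frac{P}{z+i\tau}+\frac{Q}{z-i\tau},\qquad h(z,\tau)=\operatorname{Tr}\big[I-e^{-A(z,\tau)}\big].$$

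The spectrum of $S$ is symmetric about zero, so
$$h(0,\tau)=\operatorname{Tr}[I-\cos(S/\tau)]=2\sum_{l\ge1}\frac{(-1)^{l+1}\rho_l}{(2l)!\,(2\tau)^{2l}}.$$
The identity $\int_0^\infty(1-\cos(s/\tau))\,d\tau=\pi|s|/2$ then gives
$$T=\frac2\pi\int_0^\infty h(0,\tau)\,d\tau.\tag{2}$$

We will estimate $h$ on the line $\operatorname{Re}z=1/(2n)$. The next lemma bounds the effect of moving away from $z=0$. It holds throughout the half-plane and does not require $P$ and $Q$ to commute.

**Lemma 3.** For $z$ and $\tau$ as in Definition 2, $\|e^{-A(z,\tau)}\|\le1$. Moreover,
$$\int_0^\infty|h(z,\tau)-h(0,\tau)|\,d\tau\le12\sqrt{d|z|}.$$

**Proof.** Write $A=A(z,\tau)$ and $A_0=A(0,\tau)$. Since $\operatorname{Re}\frac1{z\pm i\tau}\ge0$, we have $A+A^*\succeq0$. Hence $\|e^{-sA}v\|$ is non-increasing in $s$ for every vector $v$. This proves the first claim, which also applies to $A_0$.

Duhamel's formula
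$$e^{-A}-e^{-A_0}=\int_0^1e^{-sA}(A_0-A)e^{-(1-s)A_0}\,ds$$
now yields
$$|h(z,\tau)-h(0,\tau)|\le\|A-A_0\|_*\le\frac{|z|}{2\tau}\Big(\frac1{|z+i\tau|}+\frac1{|z-i\tau|}\Big)\le\frac{|z|}{\delta(\tau)^2},\tag{3}$$
where $\delta(\tau)=\min\{\tau,\,|\tau-|\operatorname{Im}z||\}$. The left-hand side is also at most $4d$, being a difference of traces of two contractions on $\mathbb C^{2d}$.

Any non-negative function $\varphi$ satisfies
$$\int_0^\infty\varphi(\delta(\tau))\,d\tau\le3\int_0^\infty\varphi(s)\,ds.\tag{4}$$
For $\varphi(s)=\min\{4d,|z|/s^2\}$, the integral on the right equals $4\sqrt{d|z|}$. ∎

## 3. Algorithms

We first examine the usual estimator. We then describe ours, which has two stages: it estimates $h$ on a vertical line and extrapolates from that line to the origin.

### 3.1 Plug-in algorithm (`plugin`)

This algorithm returns $\|\widehat C\|_*$, where
$$\widehat C=\frac1m\sum_{j=1}^m\Phi(x_j)\Phi'(x_j)^\top-\overline\Phi\,\overline{\Phi'}^\top$$
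and the bars denote sample means. The inequality $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$ shows that its expected error is $O(\sqrt{d/m})$.

The following example shows that this order is attained. Let
$$\mathcal X=\{1,\dots,d\}\times\{\pm1\}^2,\qquad\Phi(l,b,b')=b\,e_l,\qquad\Phi'(l,b,b')=b'e_l,\tag{5}$$
and let $D$ be uniform, so that $T=0$. The first term of $\widehat C$ is diagonal. Its $l$th entry is $1/m$ times a sum of $n_l$ uniform signs, where $n_l$ is binomial with mean $\mu=m/d$. By the Khintchine and Hölder inequalities, that sum has expected modulus at least $\mathrm E\sqrt{n_l/2}\ge\mu/\sqrt{2(1+\mu)}$. The second term of $\widehat C$ has expected nuclear norm at most $1/m$. Thus
$$\mathrm E\|\widehat C\|_*\ge\sqrt{\frac d{2(d+m)}}-\frac1m .$$

### 3.2 Ordered alignment statistic

Draw $N$ from the Poisson distribution with mean $n$, independently of the sample. For the analysis, we extend the sample to an infinite i.i.d. sequence. The algorithm uses the statistic below only when $N\le M$.

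For $\operatorname{Re}z=1/(2n)$ and $\tau>0$, set
$$\alpha=\frac1{n(z+i\tau)},\qquad\beta=\frac1{n(z-i\tau)},\qquad B_j=\alpha u_ju_j^\top+\beta w_jw_j^\top,$$
and define
$$\widehat h(z,\tau)=\operatorname{Tr}\big[I-(I-B_1)(I-B_2)\cdots(I-B_N)\big].$$

This statistic depends on the features only through the centered kernel matrices $\mathbf K_{jl}=\xi_j^\top\xi_l$ and $\mathbf K'_{jl}=\eta_j^\top\eta_l$. Let $G$ be the Gram matrix of $u_1,w_1,\dots,u_N,w_N$. Its $2\times2$ blocks are
$$G_{jl}=\frac12\begin{pmatrix}\mathbf K_{jl}+\mathbf K'_{jl}&\mathbf K_{jl}-\mathbf K'_{jl}\\ \mathbf K_{jl}-\mathbf K'_{jl}&\mathbf K_{jl}+\mathbf K'_{jl}\end{pmatrix}.$$

**Proposition 4.** Let $G_+$ be obtained from $G$ by setting the blocks with $j\ge l$ to zero, and let $\Gamma=\operatorname{diag}(\alpha,\beta,\dots,\alpha,\beta)$. Then
$$\widehat h(z,\tau)=\operatorname{Tr}\big[\Gamma(I+G_+\Gamma)^{-1}G\big].$$

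**Proof.** Let $U=[u_1,w_1,\dots,u_N,w_N]$. Expanding the product gives
$$I-\prod_{j=1}^N(I-B_j)=\sum_{l\ge1}(-1)^{l-1}\sum_{j_1<\dots<j_l}B_{j_1}\cdots B_{j_l}=U\Gamma\sum_{l\ge1}(-G_+\Gamma)^{l-1}U^\top.$$
The last sum equals $(I+G_+\Gamma)^{-1}$ because $G_+\Gamma$ is nilpotent. Take the trace and use $U^\top U=G$. ∎

### 3.3 Alignment extrapolation algorithm (`alignx`)

We split the integral (2) at $\tau=1/\sqrt n$. The part above this point equals $\operatorname{Tr}f(S)$, where
$$f(s)=\frac2\pi\int_0^{\sqrt n}\frac{1-\cos ts}{t^2}\,dt.$$
This function is smooth enough for $S$ to be replaced by $\widehat S=\frac1M\sum_{j\le M}Z_j$. The nonzero eigenvalues of $\widehat S$ are $\pm\sqrt\lambda/M$, where $\lambda$ ranges over the nonzero eigenvalues of the $M\times M$ matrix $\mathbf K\mathbf K'$.

For the remaining part, fix a parameter $\kappa>0$ and let
$$\omega=\kappa n,\qquad\psi(z)=\frac{\sinh^2(\omega z)}{\pi\omega z^2}.$$
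The function $\psi$ is entire, and its restriction to the imaginary axis is the Fejér kernel. With $z_y=\frac1{2n}+iy$, define
$$\widetilde T=\operatorname{Tr}f(\widehat S)+\frac2\pi\operatorname{Re}\int_{\mathbb R}\psi(z_y)\int_0^{1/\sqrt n}\widehat h(z_y,\tau)\,d\tau\,dy.\tag{6}$$
The output $\widehat T$ of `alignx` is the projection of $\widetilde T$ onto $[0,1]$ if $N\le M$, and $0$ otherwise.

We have $|\alpha|,|\beta|\le2$, and the factors $I-B_j$ are contractions (Proposition 5). Hence $|\widehat h|\le4N$, and the derivatives of $\widehat h$ in $y$ and $\tau$ are at most $8nN$ in modulus. Also, $\psi(z_y)$ decays like $y^{-2}$. For the values of $\kappa$ used below, a grid of size polynomial in $m$ and $d$ therefore evaluates (6) to within $1/m$.

### 3.4 Relationship with moment techniques

Sums over increasing indices, computed with triangular matrices, were used by Kong and Valiant (2017) to estimate individual spectral moments. Pospisil et al. (2024) combine estimates of finitely many of the moments $\rho_l$. The difficulty in such methods is to control the variance of high moments under an arbitrary distribution. Our statistic keeps all orders together in one product, whose norm can be bounded directly.

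Products of Poisson length are a standard way to estimate an exponential without bias (Wagner, 1987), and random matrix products are used to approximate matrix exponentials (Campbell, 2019). What is specific to our method is the parametrization $1/(z\pm i\tau)$. It makes the random factors contractions on a whole line, while keeping $e^{-A}$ a contraction on the whole half-plane.

## 4. Theoretical results

This section proves a concentration bound for the ordered statistic, then matching upper and lower bounds on the error, and finally two extensions.

### 4.1 Concentration bound for ordered alignment

The argument resembles the one-point perturbation method that Cortes et al. (2012) use for the alignment of order one.

**Proposition 5.** For $\operatorname{Re}z=1/(2n)$ and $\tau>0$, we have $\|I-B_j\|\le1$, and
$$\mathrm E\,\widehat h(z,\tau)=h(z,\tau),\qquad \mathrm E\big|\widehat h(z,\tau)-h(z,\tau)\big|^2\le3n(|\alpha|+|\beta|)^2.$$

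**Proof.** Since $\operatorname{Re}(1/\alpha)=\operatorname{Re}(1/\beta)=1/2$, we have $|1-\alpha|=|1-\beta|=1$. Write
$$I-B_j=H_0+(1-\alpha)H_1+(1-\beta)H_2,$$
with $H_1=u_ju_j^\top$, $H_2=w_jw_j^\top$ and $H_0=I-H_1-H_2$. By (1), these matrices are positive semi-definite, and they sum to $I$. For complex unit vectors $v$ and $v'$, the Cauchy–Schwarz inequality gives
$$|v^*(I-B_j)v'|\le\sum_{l=0}^2(v^*H_lv)^{1/2}(v'^*H_lv')^{1/2}\le1.$$

The factors are independent and $\mathrm E B_j=A(z,\tau)/n$. The expectation of their product is therefore
$$\sum_{l\ge0}e^{-n}\frac{n^l}{l!}\Big(I-\frac{A(z,\tau)}n\Big)^l=e^{-A(z,\tau)}.$$

For the variance, let $\gamma=|\alpha|+|\beta|$, so that $\|B_j\|_*\le\gamma$, and let $F_l=\operatorname{Tr}\prod_{j\le l}(I-B_j)$. Replacing one factor changes $F_l$ by at most $2\gamma$, since the other factors are contractions. The Efron–Stein inequality gives $\operatorname{Var}F_l\le2l\gamma^2$.

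Similarly, $|F_{l+1}-F_l|\le\gamma$, so the map $l\mapsto\mathrm EF_l$ is $\gamma$-Lipschitz. By the law of total variance,
$$\operatorname{Var}F_N\le2\gamma^2\,\mathrm EN+\gamma^2\operatorname{Var}N=3n\gamma^2.\qquad∎$$

### 4.2 Error bounds for the extrapolation algorithm

**Theorem 6 (Upper bound).** For every distribution $D$, every $m\ge4$ and every $\kappa>0$,
$$\mathrm E|\widehat T-T|\le9\sqrt{\frac d{\kappa n}}+\frac1{\sqrt n}\Big(\frac{11\,e^\kappa\log(ed)}\kappa+4\Big).$$
In particular, for $\kappa=\frac14\log(ed)$,
$$\mathrm E|\widehat T-T|\lesssim\sqrt{\frac d{m\log(ed)}}.$$

**Proof.** The proof uses two lemmas from Appendix A. Define
$$g(z)=\int_0^{1/\sqrt n}h(z,\tau)\,d\tau,$$
and define $\widehat g$ in the same way from $\widehat h$. By (2), $T=\operatorname{Tr}f(S)+\frac2\pi g(0)$. Therefore
$$\begin{aligned}|\widetilde T-T|\le{}&\big|\operatorname{Tr}f(\widehat S)-\operatorname{Tr}f(S)\big|+\frac2\pi\Big|\int\psi(z_y)g(z_y)\,dy-g(0)\Big|\\&+\frac2\pi\int|\psi(z_y)|\,|\widehat g(z_y)-g(z_y)|\,dy.\end{aligned}\tag{7}$$

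By Lemma 11, the first term has expectation at most $3/\sqrt n$.

By Lemma 3, the holomorphic function $g$ is bounded on $\operatorname{Re}z>0$ and satisfies $|g(z)-g(0)|\le12\sqrt{d|z|}$. Lemma 12 with $p=1/2$ then bounds the second term by
$$\frac{48}{\pi^{3/2}}\sqrt{\frac d\omega}\le9\sqrt{\frac d{\kappa n}}.$$

For the third term, we use $|\widehat h-h|\le4d$ and $|\alpha|+|\beta|\le2/(n|\tau-|y||)$. Proposition 5 gives
$$\mathrm E|\widehat h(z_y,\tau)-h(z_y,\tau)|\le\min\Big\{4d,\ \frac4{\sqrt n\,|\tau-|y||}\Big\}.\tag{8}$$
The integral of the right-hand side over any interval of length $1/\sqrt n$ is at most
$$2\int_0^{1/\sqrt n}\min\Big\{4d,\frac4{\sqrt n\,s}\Big\}\,ds=\frac{8\log(ed)}{\sqrt n}.$$
By Lemma 12, $\int|\psi(z_y)|\,dy\le2e^\kappa/\kappa$. The third term thus has expectation at most $11e^\kappa\log(ed)/(\kappa\sqrt n)$.

Projection onto $[0,1]$ does not increase the error. The event $N>M=2n$ has probability at most $1/n\le1/\sqrt n$ by Chebyshev's inequality, and the error on that event is at most one. This proves the first statement.

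For $\kappa=\frac14\log(ed)$, the parenthesis in that statement equals $44(ed)^{1/4}+4\lesssim\sqrt{d/\log(ed)}$. Since $n\ge m/5$, the second statement follows. ∎

The two quantities of Definition 1 inherit this bound.

**Corollary 7.** There are estimators, computed from the kernel matrices, such that
$$\mathrm E|\widehat{\Delta^2}-\Delta^2|\lesssim\sqrt{\frac d{m\log(ed)}},\qquad \mathrm E|\widehat\rho_B-\rho_B|\lesssim\frac1{\min\{\operatorname{Tr}\Sigma,\operatorname{Tr}\Sigma'\}}\sqrt{\frac d{m\log(ed)}}.$$

**Proof.** Let $v=\operatorname{Tr}\Sigma$ and $\widehat v=\frac2M\sum_{j\le M}\|\xi_j\|^2$. This estimate is unbiased with variance at most $1/M$. Define $v'$ and $\widehat v'$ similarly. The first bound holds for $\widehat{\Delta^2}=\widehat v+\widehat v'-2\widehat T$.

Let $q=\sqrt{vv'}$, $\widehat q=\sqrt{\widehat v\widehat v'}$ and $\widehat\rho_B=\min\{1,\widehat T/\widehat q\}$, with value $1$ if $\widehat q=0$. Since $\widehat\rho_B\widehat q=\min\{\widehat q,\widehat T\}$ and $T=\min\{q,T\}$,
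$$q\,|\widehat\rho_B-\rho_B|\le|\widehat T-T|+2|\widehat q-q|.$$
The ratio $\widehat q/q$ lies between $\widehat v/v$ and $\widehat v'/v'$, so $|\widehat q-q|/q\le|\widehat v-v|/v+|\widehat v'-v'|/v'$. The second bound follows. ∎

### 4.3 Lower bound for all estimators

We use two priors with matching moments, following Lepski et al. (1999) and Cai and Low (2011). For the features (5), $T$ is an $L_1$ distance between discrete measures. When $\log m\lesssim\log d$, the bound below is essentially that of Jiao et al. (2018) for that problem. We give a direct proof covering all $m$ and $d$.

**Theorem 8 (Lower bound).** There is an absolute constant $c>0$ such that, for all $m,d\ge1$ and the features (5), every possibly randomized estimator $\widehat T$ satisfies
$$\sup_D\mathrm E|\widehat T-T|\ge c\min\Big\{1,\sqrt{\frac d{m\log(ed)}}\Big\}.$$
The supremum can be restricted to distributions with $\operatorname{Tr}\Sigma=\operatorname{Tr}\Sigma'=1$. The bound therefore also holds for $\rho_B=T$ and for $\Delta^2=2-2T$.

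**Proof.** For $\theta\in\mathbb R^d$, let $W=1+\|\theta\|_2^2/d$ and
$$D_\theta(l,b,b')=\frac{(1+bb'\theta_l)^2}{4dW}.$$
Both feature maps have mean zero and norm one, and $C=\frac2{dW}\operatorname{diag}(\theta)$. Hence $T=2\|\theta\|_1/(dW)$.

*Priors.* Let $L=\lceil\log_2(20d)\rceil$, and take $\nu_0,\nu_1,c_0,C_0$ from Lemma 13 in Appendix B. Write $\mu_j=\int|\zeta|\,d\nu_j(\zeta)$. Then $|\mu_0-\mu_1|\ge c_0$ and $\mu_j\le\sqrt{C_0}$. Set
$$a=\min\Big\{a_0,\sqrt{\frac d{240\,mL}}\Big\},$$
where $a_0$ is a small absolute constant. Under hypothesis $j\in\{0,1\}$, the variables $\theta_l/a$ are i.i.d. with law $\nu_j$.

By the Chebyshev and Markov inequalities, with probability at least $0.9$,
$$\Big|\frac{\|\theta\|_1}{ad}-\mu_j\Big|\le\sqrt{\frac{20C_0}d}\qquad\text{and}\qquad W-1\le20C_0a^2.$$
We choose $a_0$ and an absolute constant $d_0$ so that, for $d\ge d_0$, these inequalities imply
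$$|T-2a\mu_j|\le ac_0/2.\tag{9}$$
Assume for now that $d\ge d_0$.

*Distance between the hypotheses.* Draw from $D_\theta$ a sample whose size is Poisson with mean $20mW$. The counts of the $4d$ inputs are independent given $\theta$, and they form a sufficient statistic. Let $\lambda=5m/d$. Of the four Poisson counts with first coordinate $l$, two have mean $\lambda(1+\theta_l)^2$ and two have mean $\lambda(1-\theta_l)^2$.

Let $p_\vartheta$ be the joint probability mass function of these four counts when $\theta_l=\vartheta$. Each of its values is an entire function of $\vartheta$. For complex $\vartheta$, summing the moduli of the values gives
$$\|p_\vartheta\|_1=\exp\big(4\lambda(|\vartheta|^2-\operatorname{Re}\vartheta^2)\big)\le\exp(40m|\vartheta|^2/d).$$
On the circle $|\vartheta|=2aL$, this is at most $e^{2L/3}\le2^L$. By Cauchy's formula, the $k$th Taylor coefficient of $p_\vartheta$ has $\ell_1$ norm at most $2^L(2aL)^{-k}$.

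The two priors on $\theta_l$ are supported in $[-aL,aL]$ and share their first $2L$ moments. The two mixtures of $p_\vartheta$ are therefore within total variation distance
$$\sum_{k>2L}2^L2^{-k}=2^{-L}.$$
The $d$ groups of counts are independent under each hypothesis. The distance between the two hypotheses is thus at most $d2^{-L}\le0.05$.

*Reduction to testing.* Apply $\widehat T$ to the first $m$ points, and select the $j$ for which $2a\mu_j$ is closest to the result. If there are fewer than $m$ points, select $j=0$. By Chebyshev's inequality, this last event has probability at most $0.06$.

The test can err only if there are fewer than $m$ points, or (9) fails, or $|\widehat T-T|\ge ac_0/2$. Its two error probabilities sum to at least $0.95$. Under one of the hypotheses, the third event therefore has probability at least $0.475-0.16>0.3$. Given $\theta$ and a sample size of at least $m$, the first $m$ points are i.i.d. from $D_\theta$. Hence
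$$\sup_\theta\mathrm E|\widehat T-T|\ge0.15\,c_0a,$$
which is the claimed bound.

*Small dimension.* For $d<d_0$, a bound of order $1/\sqrt m$ suffices. Compare $\theta=0$ with a constant vector $\theta$ for which $T=t:=1/(2\sqrt m)$ and the density ratio is $1+bb't$. The Kullback–Leibler divergence between the two samples is at most $mt^2=1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. One of the two expected errors is then at least $t/4$. ∎

Theorems 6 and 8 and Corollary 7, together with the trivial constant bound on the error, give the minimax rate announced in the introduction. Letting $d$ grow also shows that the shape distance, unlike the unnormalized centered alignment, has no uniformly consistent estimator over all bounded kernels.

### 4.4 Bounds for general kernels and low-rank alignments

The dimension can be replaced by the effective dimension
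$$r=\big(\operatorname{Tr}\Sigma^{1/2}+\operatorname{Tr}\Sigma'^{1/2}\big)^2,$$
which is at most $4d$. The algorithm does not need to know $r$.

**Theorem 9 (General kernels).** Let $\Phi$ and $\Phi'$ take values in the unit ball of a separable Hilbert space. For $m\ge4$ and $\kappa=\frac18\log(en)$,
$$\mathrm E|\widehat T-T|\lesssim\Big(\frac r{m\log m}\Big)^{1/3}+m^{-3/8}.$$

**Proof.** Assume first that the dimension is finite. Let $\Lambda=P+Q$, let $\delta=\delta(\tau)$ be as in (3), and let $A$ be either $A(z,\tau)$ or $A(0,\tau)$. By the Cauchy–Schwarz inequality,
$$|v^*Av'|\le\delta^{-1}(v^*\Lambda v)^{1/2}(v'^*\Lambda v')^{1/2}.$$
Thus $A=\Lambda^{1/2}V\Lambda^{1/2}$ for some $V$ with $\|V\|\le1/\delta$. The eigenvalues $\lambda_l$ of $A$ have non-negative real parts and coincide with those of $V\Lambda$.

Weyl's majorant theorem states that, for $p>0$, the sum of the $p$th powers of the moduli of the eigenvalues of a matrix is at most the corresponding sum for its singular values (Bhatia, 1997). With $p=1/2$ and $|1-e^{-\lambda_l}|\le\min\{2,|\lambda_l|\}\le\sqrt{2|\lambda_l|}$, it gives
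$$|\operatorname{Tr}[I-e^{-A}]|\le\sqrt{2/\delta}\,\operatorname{Tr}\Lambda^{1/2}=\sqrt{r/\delta}.$$

We apply (3) and (4) with $\varphi(s)=\min\{2\sqrt{r/s},|z|/s^2\}$ and obtain
$$|g(z)-g(0)|\le9(4r|z|)^{1/3}.$$
By Lemma 12 with $p=1/3$, the second term of (7) is $O\big((r/(\kappa n))^{1/3}\big)$.

Since $|\alpha|+|\beta|\le4$, Proposition 5 shows that (8) also holds with $d$ replaced by $2\sqrt n$. The third term of (7) then has expectation $O\big(e^\kappa\log(en)/(\kappa\sqrt n)\big)=O(n^{-3/8})$. The other contributions in the proof of Theorem 6 do not involve $d$.

In infinite dimension, project both feature maps onto their first $d$ coordinates, which does not increase $r$. As $d\to\infty$, both $T$ and the kernel matrices converge. For each $N$, the estimator is a bounded continuous function of these matrices. The bound therefore passes to the limit. ∎

For any fixed small accuracy, $O(r/\log r)$ examples thus suffice as $r\to\infty$. By Theorem 8, this dependence on $r$ is optimal.

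The same statistic also estimates the best alignment of each rank $j$,
$$T_j=\sigma_1+\dots+\sigma_j=\max\big\{\mathrm E[\Phi_c^\top U\Phi'_c]:\ \|U\|\le1,\ \operatorname{rank}U\le j\big\}.$$
When $\Phi'=\Phi$, this is the variance explained by the first $j$ principal components.

**Theorem 10 (All ranks).** For $m\ge4$, there are estimators $\widehat T_1,\dots,\widehat T_d$ such that
$$\mathrm E\max_{j\le d}|\widehat T_j-T_j|\lesssim\sqrt{\frac d{m\log(ed)}}+\frac{\log m}{\sqrt m}.$$

**Proof.** For $c\in[0,1/2]$, let $T(c)=\sum_l(\sigma_l-2c)_+$. Then $T_j=\min_c\{2jc+T(c)\}$. The identity $(|s|-c)_+=\frac12|s-c|+\frac12|s+c|-c$ gives
$$T(c)=\frac2\pi\int_0^\infty\cos(c/\tau)\,h(0,\tau)\,d\tau.$$

Define $\widetilde T(c)$ by inserting the factor $\cos(c/\tau)$ in the inner integral of (6) and the factor $\cos(ct)$ in the definition of $f$. Take $\kappa=\frac14\log(ed)$. Let $\widehat T_j$ be the projection of $\min_c\{2jc+\widetilde T(c)\}$ onto $[0,1]$, or $0$ if $N>M$. It suffices to bound $\mathrm E\sup_c|\widetilde T(c)-T(c)|$.

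The inserted factors have modulus at most one and do not depend on $z$. The bounds on the last two terms of (7) therefore hold uniformly in $c$. For the first term, inequality (10) of Appendix A gives the uniform bound
$$\frac{\sqrt n}\pi\|\widehat S-S\|_F^2+\frac2\pi\int_0^{\sqrt n}\big|\operatorname{Tr}[\sin(tS)(\widehat S-S)]\big|\,\frac{dt}t.$$
The first summand has expectation at most $1/(\pi\sqrt n)$. Since $\|\sin(tS)\|\le\min\{1,t\}$ and $\|Z_j\|_*\le2$, the trace has expected modulus at most $2\min\{1,t\}/\sqrt M$. The integral thus has expectation $O(\log m/\sqrt m)$. ∎

## 5. Conclusion

We determined the minimax rate for estimating the squared Procrustes distance between bounded representations, up to absolute constants, for every sample size and dimension. The logarithmic saving in sample size known for discrete distributions persists when the data matrices do not commute and no independence structure is assumed. The optimal algorithm rests on a perturbation bound for a generating function of alignments of all orders.

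We have not optimized the constants or run experiments, so we do not claim a practical advantage at moderate dimensions. Two questions remain open. One is the optimal dependence on the accuracy in Theorem 9. The other is the rate for the unsquared distance $\Delta$ near zero; our upper bound transfers to $\Delta$ without loss only when $\Delta$ is bounded away from zero.

## Appendix A. Lemmas supporting the proof of Theorem 6

The first lemma treats the part of the integral (2) that is estimated by substitution.

**Lemma 11.** $\mathrm E|\operatorname{Tr}f(\widehat S)-\operatorname{Tr}f(S)|\le3/\sqrt n$.

**Proof.** Let $Y=\widehat S-S$ and $S_q=S+qY$. The first derivative of $q\mapsto\operatorname{Tr}e^{itS_q}$ is $it\operatorname{Tr}[e^{itS_q}Y]$. The second is
$$-t^2\int_0^1\operatorname{Tr}\big[e^{istS_q}Ye^{i(1-s)tS_q}Y\big]\,ds,$$
whose modulus is at most $t^2\|Y\|_F^2$. Taking real parts in Taylor's formula yields
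$$\big|\operatorname{Tr}\cos(t\widehat S)-\operatorname{Tr}\cos(tS)+t\operatorname{Tr}[\sin(tS)Y]\big|\le\tfrac12t^2\|Y\|_F^2.\tag{10}$$
Multiplying by $2/(\pi t^2)$ and integrating over $(0,\sqrt n)$ gives
$$\big|\operatorname{Tr}f(\widehat S)-\operatorname{Tr}f(S)-\operatorname{Tr}[f'(S)Y]\big|\le\frac{\sqrt n}\pi\|Y\|_F^2.$$

Since $\|Z_j\|_F^2\le2$, we have $\mathrm E\|Y\|_F^2\le2/M=1/n$. Also, $f'(s)=\frac2\pi\int_0^{s\sqrt n}\frac{\sin t}t\,dt$ has modulus at most $4/\pi$. Hence $\operatorname{Tr}[f'(S)Y]$ is the deviation from its mean of an average of $M$ independent variables bounded by $8/\pi$. The total expected error is at most
$$\frac1{\pi\sqrt n}+\frac8{\pi\sqrt{2n}}\le\frac3{\sqrt n}.\qquad∎$$

The second lemma quantifies the extrapolation. Its bias is that of an average over a window of width $1/\omega$ at the origin, whichever vertical line is used to compute it.

**Lemma 12.** Let $g$ be bounded and holomorphic on $\operatorname{Re}z>0$, with $|g(z)-g_0|\le B|z|^p$ for some $p\in(0,1)$. Then, for every $x>0$,
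$$\Big|\int_{\mathbb R}\psi(x+iy)g(x+iy)\,dy-g_0\Big|\le c_pB\omega^{-p},\qquad\int_{\mathbb R}|\psi(x+iy)|\,dy\le\frac{e^{2\omega x}}{\omega x},$$
where $c_p=\frac2\pi\int_0^\infty s^{p-2}\sin^2s\,ds<\infty$. In particular, $c_{1/2}=2/\sqrt\pi$.

**Proof.** We have
$$|\psi(x+iy)|\le\frac{e^{2\omega x}}{\pi\omega(x^2+y^2)},$$
and integration gives the second claim.

This decay allows vertical contours to be shifted by Cauchy's theorem. Since $\psi$ is entire,
$$\int\psi(x+iy)\,dy=\int\frac{\sin^2(\omega y)}{\pi\omega y^2}\,dy=1.$$
The expression in the first claim is thus the modulus of
$$J=\int\psi(x+iy)\big(g(x+iy)-g_0\big)\,dy,$$
and $J$ does not depend on $x>0$.

For $0<x\le1$, $|\psi(x+iy)|$ is at most $(1+y^2)^{-1}$ times a constant depending only on $\omega$. Dominated convergence therefore gives
$$|J|\le B\lim_{x\downarrow0}\int|x+iy|^p\,|\psi(x+iy)|\,dy=B\int|y|^p\,\frac{\sin^2(\omega y)}{\pi\omega y^2}\,dy=c_pB\omega^{-p}.\qquad∎$$

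## Appendix B. Moment-matching priors for Theorem 8

We need priors with many matching moments and a bounded second moment. The construction uses interpolation at the squares and at additional nodes, a device similar to the dual polynomial of Špalek (2008).

**Lemma 13.** There are absolute constants $c_0,C_0>0$ with the following property. For every integer $L\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-L,L]$ whose first $2L$ moments agree, whose second moments are at most $C_0$, and whose first absolute moments differ by at least $c_0$.

**Proof.** Let $\mathcal S=\{1^2,2^2,\dots,L^2\}\cup\{2,3\}$. Define a signed measure on $\mathcal S\cup\{0\}$ by
$$\chi(0)=1,\qquad\chi(s)=-\prod_{s'\in\mathcal S\setminus\{s\}}(1-s/s')^{-1}\quad(s\in\mathcal S).$$
By Lagrange's interpolation formula evaluated at zero, $\chi$ annihilates all polynomials of degree at most $L+1$.

A partial fraction expansion gives
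$$\prod_{s\in\mathcal S}(1+t^2/s)^{-1}=-\sum_{s\in\mathcal S}\chi(s)\frac s{s+t^2}.$$
We integrate over $t>0$ and use $\sum_{s\in\mathcal S}1/s\le\pi^2/6+5/6<\pi$:
$$-\sum_{s\in\mathcal S}\chi(s)\sqrt s=\frac2\pi\int_0^\infty\prod_{s\in\mathcal S}(1+t^2/s)^{-1}\,dt\ge\frac2\pi\int_0^\infty e^{-\pi t^2}dt=\frac1\pi.\tag{11}$$

Next, we bound the weights. For $1\le l\le L$,
$$\prod_{j\le L,\ j\ne l}|1-l^2/j^2|^{-1}=\frac{2(L!)^2}{(L-l)!\,(L+l)!}\le2,$$
so $|\chi(l^2)|\le12/|(l^2-2)(l^2-3)|$. Both $|\chi(2)|$ and $|\chi(3)|$ are at most $3\prod_{j\ge2}(1-3/j^2)^{-1}<\infty$. Hence
$$\sum_{s\in\mathcal S\cup\{0\}}(1+s)|\chi(s)|\le C_0$$
for an absolute constant $C_0$.

The positive and negative parts $\chi_+$ and $\chi_-$ have the same mass $q\in[1,C_0]$. Let $\nu_0$ and $\nu_1$ be the laws of $\pm\sqrt s$, with a uniform sign, when $s$ is drawn from $\chi_+/q$ and $\chi_-/q$ respectively. Their odd moments vanish, and their even moments agree up to order $2L+2$. Their second moments are at most $C_0$. By (11), their first absolute moments differ by at least $c_0=1/(\pi C_0)$. ∎
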